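# Three Regimes for Merging Two-Layer ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Barron norm measures how large the weights of a two-layer ReLU network of unlimited width must be to represent a function. Unlike a Sobolev norm, it cannot be localized with a partition of unity (E and Wojtowytsch, 2022a). This raises the question of when networks that represent one function on overlapping patches can be merged into a single network, and at what cost. We answer it for every finite cover of a convex body in dimension $d\ge2$. If every hyperplane section of the body lies in one patch, exact merging is possible at bounded cost. Otherwise exact merging can fail, and the worst-case norm needed for accuracy $\varepsilon$ has one of two growth rates. It is $(\log\frac1\varepsilon)^{1/2+o(1)}$ if every two points share a patch, and of order $\log\frac1\varepsilon$ if not. In the intermediate regime, the upper bound comes from a median of the networks, and the lower bound from weight distributions that have almost no effect on the domain.

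## 1 Introduction

For wide two-layer networks, approximation and generalization are governed by the total size of the weights. Minimizing this size over all networks that represent a function gives its Barron norm, also called its variation or $\mathcal F_1$ norm (Barron, 1993; Bach, 2017; E et al., 2022). The definition is global, because every neuron bends the function along a whole hyperplane.

Functions, however, are often known piece by piece. Models are trained on different parts of the input space and then distilled into one, and estimates for differential equations are proved one region at a time. In Hölder and Sobolev spaces, bounds on overlapping pieces give a bound on their union. E and Wojtowytsch (2022a,b) showed that this fails for the Barron norm on a U-shaped planar domain. Their argument needs a line that meets the domain in a disconnected set. It leaves open which covers of a convex domain allow merging, and how much is lost when merging fails.

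**Contributions.** We solve this localization problem for all finite covers of a convex body (Theorem 1).

- We characterize the covers that allow exact merging: each hyperplane section must lie in a single patch.
- We show that if every two points share a patch, then networks of norm one can be merged to accuracy $\varepsilon$ with norm $O(\sqrt{\log(1/\varepsilon)})$. For arbitrary covers, $O(\log(1/\varepsilon))$ suffices.
- We prove lower bounds for every cover that does not allow exact merging. They match the second upper bound up to constants, and the first up to a factor $\sqrt{\log\log(1/\varepsilon)}$, which we do not remove. The exponent of the logarithm is therefore always exactly $0$, $1/2$ or $1$.

**Additional related work.** Ongie et al. (2020) expressed the Laplacian of a network as the dual Radon transform of its weights. Domingo-Enrich and Mroueh (2022) showed that nonzero weight densities, including some that depend only on the direction of the neuron, represent the zero function on a ball. Our lower bounds need a localized, approximate form of this fact. Lemmas 1–3 are quantitative versions of the classical correspondence between singularities of a function and of its Radon transform (Quinto, 1993). Wojtowytsch (2026) obtained $O(\log(1/\varepsilon))$ norm bounds for approximating harmonic functions with Barron boundary data on simple domains.

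For nonnegative weights on the sphere, the analogous qualitative question is the local characterization of zonoids. There is no local characterization (Weil, 1977), and one by neighborhoods of equators fails in odd dimensions (Nazarov et al., 2008). Our lower bounds are related to the $L^1$ non-inequalities of Ornstein (1962). We credit the techniques taken from that literature where they are used.

## 2 Framework

### 2.1 Notation

Throughout, $d\ge2$, and a convex body is a compact convex set with nonempty interior. We write $\|\mu\|$ for the total variation of a signed measure and $\mathbb P^d$ for the manifold of hyperplanes of $\mathbb R^d$.

On the torus $\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d$, integrals use the uniform probability measure, and functions are identified with densities. Fourier coefficients are $\hat M(\xi)=\int e^{-\mathrm i\xi\cdot y}\,dM(y)$. The spectrum of $M$ is the set where $\hat M\ne0$. The degree of a trigonometric polynomial is the largest Euclidean length in its spectrum.

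The constants $c,C>0$ may depend on the dimension and on the sets involved. They never depend on the target function, on $\varepsilon$, or on the number of scales $n$.

### 2.2 Existing results on the Barron norm

For $U\subseteq\mathbb R^d$, let
$$\|f\|_{\mathcal B(U)}=\inf\Big\{\|\alpha\|:\ f(x)=\int_{\mathbb S^d}(w\cdot x-b)_+\,d\alpha(w,b)\ \text{ for all }x\in U\Big\}.$$
We call $f$ *Barron on $U$* if this is finite. The resulting space is a Banach space (E and Wojtowytsch, 2022a). By homogeneity, a neuron with arbitrary $(w,b)$ has norm at most $|(w,b)|$. In particular, a fixed rigid motion changes the norm by a bounded factor.

On a bounded set, the Barron norm of $g\in C_c^\infty(\mathbb R^d)$ is at most $C\int(1+|\xi|)^2|\hat g(\xi)|\,d\xi$ (Breiman, 1993; Klusowski and Barron, 2018). Multiplying by a cutoff gives the form we use. If $E$ is a compact neighborhood of a compact set $K$, then for smooth $g$,
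$$\|g\|_{\mathcal B(K)}\le C\|g\|_{C^{d+3}(E)}.\tag{1}$$

### 2.3 Networks as measures on hyperplanes

For a compactly supported measure $\mu$ on $\mathbb P^d$, put
$$f_\mu(x)=\int\operatorname{dist}(x,H)\,d\mu(H).$$
Then $\Delta f_\mu=2\int\delta_H\,d\mu(H)$, where $\delta_H$ is surface measure on $H$. Since $s_+=(|s|+s)/2$, a network of bounded norm equals $f_\mu$ plus an affine function on any fixed closed ball. Here $\mu$ is supported on the hyperplanes that meet the ball, and both $\|\mu\|$ and the affine coefficients are bounded.

Near a given hyperplane $H_0$ we use the following chart. Choose coordinates $x=(z,h)\in\mathbb R^{d-1}\times\mathbb R$ with $H_0=\{h=0\}$. For $y=(y_0,y')\in\mathbb R\times\mathbb R^{d-1}$, let
$$\ell_y(z)=y_0+y'\cdot z,\qquad H_y=\{h=\ell_y(z)\}.$$
Fix $\eta\in(0,1)$ and a smooth $\rho:\mathbb R^d\to[0,1]$ that is supported in $\{|y|<\eta\}$ and equals one on $\{|y|\le\eta/2\}$. A measure $M$ on $\mathbb T^d\cong[-\pi,\pi)^d$ defines the network
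$$F[M](z,h)=\int\rho(y)\,|h-\ell_y(z)|\,dM(y),\qquad \|F[M]\|_{\mathcal B(\mathbb R^d)}\le C\|M\|.$$
It is locally affine outside the wedge $\mathcal W=\{|h|\le\eta(1+|z|)\}$. For $\xi=(\xi_0,\xi')\in\mathbb Z^d$ and $O\subseteq\mathbb R^{d-1}$, write
$$F_\xi=F[e^{\mathrm i\xi\cdot y}],\qquad \Gamma(O)=\{\xi\in\mathbb Z^d:\ \xi_0\neq0,\ \xi'/\xi_0\in O\}.$$
Appendix A shows that for large $\xi$, the function $F_\xi$ is negligible away from the point $(\xi'/\xi_0,0)$. A region of the input space thus sees only a cone of frequencies of the weights.

## 3 The cost of merging

Let $K\subset\mathbb R^d$ be a convex body, and let the *patches* $K_1,\dots,K_N$ be compact sets with union $K$. To make them overlap, fix a margin $\delta>0$ and set $U_i=\{x:\operatorname{dist}(x,K_i)<\delta\}$.

A function $f$ on $\bigcup_iU_i$ is *admissible* if $\|f\|_{\mathcal B(U_i)}\le1$ for all $i$. Define
$$\operatorname{Cost}(\varepsilon)=\sup_{f\text{ admissible}}\ \inf\Big\{\|g\|_{\mathcal B(K)}:\ \sup_K|f-g|\le\varepsilon\Big\}.\tag{2}$$

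Any two points lie on a hyperplane, so every cover has exactly one of the following types.

- **Type I:** for every hyperplane $H$, the section $H\cap K$ lies in some patch.
- **Type II:** the cover is not of type I, but every two points of $K$ lie in a common patch.
- **Type III:** some two points of $K$ lie in no common patch.

**Theorem 1.** *For every such cover there is $\delta_0>0$ such that the following holds for each $\delta\in(0,\delta_0]$ and all sufficiently small $\varepsilon>0$, with $L=\log(1/\varepsilon)$:*
$$\begin{aligned}
&\text{Type I:}&&\operatorname{Cost}(\varepsilon)\le\operatorname{Cost}(0)<\infty,\\
&\text{Type II:}&&c\sqrt{L/\log L}\le\operatorname{Cost}(\varepsilon)\le C\sqrt L,\\
&\text{Type III:}&&cL\le\operatorname{Cost}(\varepsilon)\le CL.
\end{aligned}$$
*The same bounds hold if the error in (2) is measured in $L^p(K)$, for any $1\le p<\infty$.*

This follows by combining Theorems 2 and 3 below.

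**Example 1.** Let $K_i=K\setminus B_i$, where $B_1,\dots,B_N$ are disjoint open balls in $K$. For $N=2$ the cover has type III. For $N\ge3$ it has type II if some hyperplane meets all the balls, and type I otherwise. With three holes in the plane, the cost is therefore bounded exactly when no line passes through all three.

**Corollary 1.** *For $\delta\le\delta_0$, every admissible function is Barron on $K$ if and only if the cover has type I.*

*Proof.* Theorem 1 gives sufficiency. Conversely, suppose every admissible function is Barron on $K$. The functions with $\max_i\|f\|_{\mathcal B(U_i)}<\infty$ form a Banach space. Restriction from this space to $\mathcal B(K)$ has closed graph, because both norms control point values. Hence $\operatorname{Cost}(0)<\infty$, which excludes types II and III. ∎

## 4 Upper bounds through a median of the networks

The upper bounds do not need convexity.

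**Theorem 2.** *Let $K\subset\mathbb R^d$ be compact, let $U_1,\dots,U_N$ be bounded open sets covering $K$, and define $\operatorname{Cost}$ by (2). Let $0<\varepsilon\le1/2$.*

1. *If every hyperplane section of $K$ lies in some $U_i$, then $\operatorname{Cost}(0)<\infty$.*
2. *If every two points of $K$ lie in a common $U_i$, then $\operatorname{Cost}(\varepsilon)\le C\sqrt{\log(1/\varepsilon)}$.*
3. *In all cases, $\operatorname{Cost}(\varepsilon)\le C\log(1/\varepsilon)$.*

The proof is in Appendix B. Part 1 uses a partition of unity on the space of hyperplanes. Part 3 pays a bounded amount at each of $n\asymp\log(1/\varepsilon)$ dyadic scales.

For part 2, let $I_1,I_2,\dots$ be the sets of networks available in the different parts of a hyperplane section. The hypothesis says that these sets intersect pairwise. Consequently the generalized median
$$\Psi(v)=\max_a\min_{i\in I_a}v_i\qquad(v\in\mathbb R^N)$$
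satisfies
$$\min_{i\in I_a}v_i\le\Psi(v)\le\max_{i\in I_a}v_i\quad\text{for every }a.\tag{3}$$
We apply $\Psi$, neuron by neuron, to the smoothed weights of the $N$ networks. A correction is needed only where the vector of weights changes direction. Such changes make its $L^1$ norm drop under smoothing, and the correction at each scale is bounded by the square root of that drop. The drops have bounded sum, which gives $\sqrt n$. Growth of the $L^1$ norm across scales was used to measure changes of direction in a martingale setting by Ayoush et al. (2021).

**Corollary 2.** *If each hyperplane section of a compact set $K$ has a neighborhood on which $f$ is Barron, then $f$ is Barron on $K$.*

*Proof.* For open $U$, the condition $H\cap K\subset U$ is open in $H$. The hyperplanes meeting $K$ form a compact set. So finitely many of the neighborhoods, which we may take bounded and open, satisfy the hypothesis of part 1. ∎

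## 5 Hidden frequencies force the cost to grow

**Theorem 3.** *In the setting of Section 3 there is $\delta_0>0$ such that the following holds for $\delta\le\delta_0$ and small $\varepsilon$, even if the error in (2) is measured in $L^1(K)$.*

1. *If the cover is not of type I, then $\operatorname{Cost}(\varepsilon)\ge c\sqrt{L/\log L}$.*
2. *If the cover has type III, then $\operatorname{Cost}(\varepsilon)\ge cL$.*

The proof is in Appendix C. For part 1, we place a finite grid on a hyperplane section so that each patch misses a grid point. Each grid point corresponds to a frequency of the weights. We then concentrate the weights near a periodic set of slopes, with one slope fewer per period than there are grid points. A density depending only on the slope does this, and its oscillations are hidden from the whole bounded domain.

Each patch can fit the frequencies it sees using only these slopes, but a single network cannot fit all of them. We repeat the construction at $n$ scales. The local contributions add orthogonally and total $O(\sqrt n)$, whereas a single network must pay a constant at every scale.

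Part 2 uses alternate increments of a Riesz product. Riesz products were applied to Ornstein's non-inequality by Kazaniecki and Wojciechowski (2014), and linear growth of the $L^1$ norm of such sums is due to Latała (2014). We need a version with a spectrally constrained test function, and we prove it directly.

## 6 Conclusion

Up to lower-order factors, the growth of the merging cost on a convex body is decided by two incidence conditions: whether pairs of points fit in single patches, and whether hyperplane sections do. Two questions remain. The first is the factor $\sqrt{\log\log(1/\varepsilon)}$ between our bounds for type II. The second is how the constants depend on the dimension and on the margin.

## References

R. Ayoush, D. Stolyarov, and M. Wojciechowski. Sobolev martingales. *Rev. Mat. Iberoam.*, 37, 2021.

F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR*, 18, 2017.

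A. Barron. Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Trans. Inf. Theory*, 39, 1993.

J. Bourgain and H. Brezis. On the equation div $Y=f$ and application to control of phases. *J. Amer. Math. Soc.*, 16, 2003.

L. Breiman. Hinging hyperplanes for regression, classification, and function approximation. *IEEE Trans. Inf. Theory*, 39, 1993.

C. Domingo-Enrich and Y. Mroueh. Tighter sparse approximation bounds for ReLU neural networks. *ICLR*, 2022.

W. E, C. Ma, and L. Wu. The Barron space and the flow-induced function spaces for neural network models. *Constr. Approx.*, 55, 2022.

W. E and S. Wojtowytsch. Representation formulas and pointwise properties for Barron functions. *Calc. Var. PDE*, 61, 2022a.

W. E and S. Wojtowytsch. Some observations on high-dimensional partial differential equations with Barron data. *Mathematical and Scientific Machine Learning*, 2022b.

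L. Hörmander. *The Analysis of Linear Partial Differential Operators III*. Springer, 1985.

K. Kazaniecki and M. Wojciechowski. Ornstein's non-inequalities: Riesz product approach. arXiv preprint, 2014.

J. Klusowski and A. Barron. Approximation by combinations of ReLU and squared ReLU ridge functions with $\ell^1$ and $\ell^0$ controls. *IEEE Trans. Inf. Theory*, 64, 2018.

R. Latała. $L_1$-norm of combinations of products of independent random variables. *Israel J. Math.*, 203, 2014.

F. Nazarov, D. Ryabogin, and A. Zvavitch. On the local equatorial characterization of zonoids and intersection bodies. *Adv. Math.*, 217, 2008.

G. Ongie, R. Willett, D. Soudry, and N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*, 2020.

D. Ornstein. A non-inequality for differential operators in the $L_1$ norm. *Arch. Rational Mech. Anal.*, 11, 1962.

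E. T. Quinto. Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.*, 24, 1993.

W. Weil. Blaschkes Problem der lokalen Charakterisierung von Zonoiden. *Arch. Math.*, 29, 1977.

S. Wojtowytsch. Elliptic regularity theory in Barron spaces and applications to the Deep Ritz method. arXiv:2607.25100, 2026.

## A Preliminaries

**Lemma 1.** *Let $\mathcal P\subset\mathbb P^d$ be compact, $\theta\in C_c^\infty(\mathbb P^d)$, and $U\subset\mathbb R^d$ bounded and open. If $\nu$ is a measure on $\mathcal P$ with $\Delta f_\nu=0$ in $U$, then $f_{\theta\nu}$ is smooth in $U$. Moreover, $\|f_{\theta\nu}\|_{C^k(E)}\le C_{k,E}\|\nu\|$ for every $k$ and every compact $E\subset U$.*

*Proof.* Regard $\theta$ as an even function of $(\omega,b)\in\mathbb S^{d-1}\times\mathbb R$. Take $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one on $U$. Take a smooth even $\kappa$ on $\mathbb R$ that vanishes near $0$ and equals one outside $[-1,1]$. The symbol
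$$a(x,\xi)=\zeta(x)\,\kappa(|\xi|)\,\theta\big(\xi/|\xi|,\ x\cdot\xi/|\xi|\big)$$
belongs to $S^0_{1,0}$. Hence $a(x,D)$ is continuous on tempered distributions and does not enlarge singular supports (Hörmander, 1985, Section 18.1).

For every real $\tau$, this operator multiplies $e^{\mathrm i\tau(\omega\cdot x-b)}$ by $\zeta(x)\kappa(\tau)\theta(\omega,\omega\cdot x)$. Integrate in $\tau$. For $H=\{\omega\cdot x=b\}$ we obtain, on $U$,
$$a(x,D)\delta_H=\theta(H)\,\delta_H-\theta(\omega,\omega\cdot x)\,r(\omega\cdot x-b),$$
where $r$ is the Schwartz function with Fourier transform $1-\kappa$.

Integrating against $\nu$ shows that $\Delta f_{\theta\nu}-a(x,D)\Delta f_\nu$ is smooth in $U$. The second term is smooth there because $\Delta f_\nu=0$ in $U$. By elliptic regularity, $f_{\theta\nu}\in C^\infty(U)$.

The measures $\nu$ in question form a Banach space, and $\nu\mapsto f_{\theta\nu}$ is continuous into $C(\overline U)$. By the closed graph theorem it is continuous into $C^\infty(U)$. ∎

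The next two lemmas use the chart of Section 2.3.

**Lemma 2.** *Let $O\subseteq\mathbb R^{d-1}$ be open, and let $E\subset\mathbb R^d$ be compact with $E\cap\mathcal W\subset O\times\mathbb R$. For all $k,l$,*
$$\|F_\xi\|_{C^k(E)}\le\begin{cases}C_k(1+|\xi|)^k&\text{for all }\xi,\\ C_{k,l}(1+|\xi|)^{-l}&\text{for }\xi\notin\Gamma(O).\end{cases}$$

*Proof.* The substitution $s=h-\ell_y(z)$ gives
$$F_\xi(z,h)=(2\pi)^{-d}\int|s|\,e^{\mathrm i\xi_0(h-s)}\int\rho(h-s-y'\cdot z,\,y')\,e^{\mathrm i(\xi'-\xi_0z)\cdot y'}\,dy'\,ds.$$
For $(z,h)\in E$ the domain of integration is bounded. Each derivative in $(z,h)$ costs at most a factor $C(1+|\xi|)$, which proves the first bound.

On $E\cap\mathcal W$, the variable $z$ ranges over a compact subset of $O$. By compactness and homogeneity, $|\xi'-\xi_0z|\ge c|\xi|$ there for all $\xi\notin\Gamma(O)$. Repeated integration by parts in $y'$ gives the second bound on this set.

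Near any point outside $\mathcal W$, the function $F_\xi$ equals $\pm\int\rho(y)(h-\ell_y(z))e^{\mathrm i\xi\cdot y}\,dy$. This is affine, and its coefficients are Fourier coefficients of fixed smooth functions, so they decay rapidly. ∎

For $\varphi\in C_c^\infty(\mathbb R^d)$, write the Radon transform in the chart as $\mathcal R\varphi(y)=\int\varphi(z,\ell_y(z))\,dz$, for $y\in\mathbb R^d$. The integral of a neuron $(w\cdot x-b)_+$ against $\partial_h^2\varphi$ is zero if $w_d=0$. Otherwise it is $|w_d|\,\mathcal R\varphi(y)$, where $H_y$ is the hyperplane of the neuron. Therefore, if $\varphi$ is supported in $K$,
$$\Big|\int g\,\partial_h^2\varphi\Big|\le\|\mathcal R\varphi\|_\infty\|g\|_{\mathcal B(K)},\qquad\int F[M]\,\partial_h^2\varphi=2\int\rho\,\mathcal R\varphi\,dM.\tag{4}$$

**Lemma 3.** *Let $A'\subset\mathbb R^{d-1}$ be compact with $A'\times\{0\}\subset\operatorname{int}K$, and let $\eta$ be small enough. For each $\xi\in\Gamma(A')$ there is $\varphi_\xi\in C_c^\infty(\operatorname{int}K)$ with*
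$$\sup_{y\in\mathbb R^d}\big|\mathcal R\varphi_\xi(y)-\rho(y)e^{\mathrm i\xi\cdot y}\big|\le C/|\xi|,\qquad\|\partial_h^2\varphi_\xi\|_\infty\le C|\xi|^{d+1}.$$

*Proof.* By conjugation we may assume $\xi=\lambda(1,p)$ with $\lambda\ge1$ and $p\in A'$. Then $\lambda\asymp|\xi|$. Define $G$ and $\tilde\rho$ by partial Fourier inversion:
$$\rho(h-y'\cdot p,\,y')=\int G(w,h)e^{\mathrm iy'\cdot w}\,dw=\int\tilde\rho(y',\tau)e^{\mathrm i\tau h}\,d\tau.$$
Both are Schwartz functions, uniformly in $p$. The function $G$ vanishes for $|h|>\eta(1+|p|)$, and $\tilde\rho$ vanishes for $|y'|>\eta$.

Set $\varphi^0(z,h)=\lambda^{d-1}G(\lambda(z-p),h)e^{\mathrm i\lambda h}$. With $s=\ell_y(p)$, the substitution $z=p+w/\lambda$ yields
$$\mathcal R\varphi^0(y)=e^{\mathrm i\lambda s}\int G(w,s+y'\cdot w/\lambda)e^{\mathrm iy'\cdot w}\,dw=e^{\mathrm i\lambda s}\int\tilde\rho\big((1+\tau/\lambda)y',\tau\big)e^{\mathrm i\tau s}\,d\tau.$$
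If $(1+\tau/\lambda)y'$ is replaced by $y'$, the last expression becomes $\rho(y)e^{\mathrm i\xi\cdot y}$. For $|\tau|\le\lambda/2$, both integrands vanish unless $|y'|\le2\eta$, so they differ by at most $C\lambda^{-1}|\tau|(1+|\tau|)^{-3}$. The range $|\tau|>\lambda/2$ contributes $O(1/\lambda)$. The total error is thus $O(1/\lambda)$, uniformly in $y$.

Finally let $\varphi_\xi=\zeta(z-p)\varphi^0$, where $\zeta$ is a fixed cutoff that equals one near $0$. If $\eta$ and the support of $\zeta$ are small, then $\varphi_\xi$ is supported in $\operatorname{int}K$. The cutoff changes the Radon transform by at most $C\int_{|w|\ge c\lambda}\sup_h|G(w,h)|\,dw\le C/\lambda$. The bound on $\partial_h^2\varphi_\xi$ follows from the formula for $\varphi^0$. ∎

## B Proofs of Section 4

### B.1 Merging measures on the torus

Let $P_t$ be the Poisson semigroup on $\mathbb T^d$, with multiplier $e^{-t|\xi|}$, and let $Q_t=P_t-P_{3t}$. The kernel of $P_t$ is the periodization of a probability density comparable to $t(t+|y|)^{-d-1}$.

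For real $\chi\in C_c^\infty(\mathbb R^{d-1})$, write $\chi(\xi)=\chi(\xi'/\xi_0)$ if $\xi_0\ne0$, and $\chi(\xi)=0$ otherwise. This symbol is even, homogeneous of degree zero, and smooth away from the origin. Let $\chi(D)$ be the corresponding Fourier multiplier.

**Lemma 4.** *For all $t>0$ and $g\in L^1(\mathbb T^d)$, we have $|\chi(D)Q_tg|\le C_\chi P_t|g|$ pointwise.*

*Proof.* By scaling and periodization, it suffices to bound the inverse Fourier transform on $\mathbb R^d$ of $\chi(\xi)(e^{-|\xi|}-e^{-3|\xi|})$ by $C(1+|y|)^{-d-1}$.

Split this symbol smoothly into a Schwartz function and pieces supported where $|\xi|\asymp2^{-l}$, $l\ge0$. The derivatives of order $k$ of piece $l$ are $O(2^{-l}2^{lk})$. Its inverse transform is therefore at most $C2^{-l(d+1)}(1+2^{-l}|y|)^{-d-2}$. Summing over $l$ gives the bound. ∎

**Lemma 5.** *Let $(\chi_a)$ be a finite family of such symbols. For each $a$, let $I_a\subseteq\{1,\dots,N\}$ and $i(a)\in I_a$. Suppose that real measures $M_1,\dots,M_N$ on $\mathbb T^d$ satisfy $\|M_i\|\le C_0$ and*
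$$|\chi_a(\xi)|\,|\hat M_i(\xi)-\hat M_{i(a)}(\xi)|\le C_0|\xi|^{-d-2}\qquad(i\in I_a,\ \xi\ne0).\tag{5}$$
*Then for every $n\ge1$ there is a smooth real function $S$ with $\|S\|_1\le Cn$ and*
$$\hat S(\xi)=\big(e^{-2^{1-n}|\xi|}-e^{-2|\xi|}\big)\sum_a\chi_a(\xi)\hat M_{i(a)}(\xi)\quad\text{whenever }\sum_a\chi_a(\xi)=1.\tag{6}$$
*If the sets $I_a$ intersect pairwise, one can achieve $\|S\|_1\le C\sqrt n$.*

*Proof.* Put $u_t=(P_tM_1,\dots,P_tM_N)$ and $t_j=2^{-j}$. For any continuous $\Psi:\mathbb R^N\to\mathbb R$, define
$$S=\sum_{j=1}^nQ_{t_j}\Psi(u_{t_j})+\sum_{j=1}^n\sum_a\chi_a(D)Q_{t_j}\big[u_{t_j,i(a)}-\Psi(u_{t_j})\big].\tag{7}$$
At frequencies where $\sum_a\chi_a=1$, the terms containing $\Psi$ cancel. The others telescope, because $Q_tu_t=u_{2t}-u_{4t}$. This proves (6). Taking $\Psi=0$ and applying Lemma 4 gives $\|S\|_1\le Cn$.

Now assume that the $I_a$ intersect pairwise, and let $\Psi$ be the median of Section 4. It is $1$-Lipschitz and positively homogeneous. With $|\cdot|$ the Euclidean norm, define
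$$R_t=(P_t|u_t|)^{1/2}\big(P_t|u_t|-|u_{2t}|\big)^{1/2}.$$
This is well defined because $u_{2t}=P_tu_t$. Two applications of the Cauchy–Schwarz inequality give
$$\sum_{j=1}^n\|R_{t_j}\|_1\le C\sum_{j=1}^n\big(\|u_{t_j}\|_1-\|u_{t_{j-1}}\|_1\big)^{1/2}\le C\sqrt n,\tag{8}$$
since the differences are nonnegative and sum to at most $NC_0$.

Fix $t$, $a$ and a point $y$. Choose a unit vector $v$ with $u_{2t}(y)=|u_{2t}(y)|v$. By (3), there is a probability vector $w$ supported on $I_a$ with $w\cdot v=\Psi(v)$. The function $\Phi(u)=\Psi(u)-w\cdot u$ is $2$-Lipschitz and vanishes on the ray through $v$. Hence
$$|\Phi(u)|\le2\big|u-|u|v\big|=2\sqrt2\,|u|^{1/2}(|u|-v\cdot u)^{1/2}.$$
Keep $v$ and $w$ fixed, and apply Cauchy–Schwarz to the Poisson average at $y$. This gives $P_t|\Phi(u_t)|(y)\le2\sqrt2\,R_t(y)$.

We use this estimate twice. First, $\Psi(u_{2t}(y))=w\cdot P_tu_t(y)$, so
$$|P_t\Psi(u_t)-\Psi(u_{2t})|(y)=|P_t\Phi(u_t)(y)|\le CR_t(y).\tag{9}$$
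Second, write
$$u_{t,i(a)}-\Psi(u_t)=\sum_{i\in I_a}w_i(u_{t,i(a)}-u_{t,i})-\Phi(u_t).$$
The multiplier of $Q_t$ lies between $0$ and $2t|\xi|$. By (5), the image of the sum over $i$ under $\chi_a(D)Q_t$ is bounded by $Ct\sum_{\xi\ne0}|\xi|^{-d-1}\le Ct$. Applying Lemma 4 to $\Phi(u_t)$, we get
$$\big|\chi_a(D)Q_t[u_{t,i(a)}-\Psi(u_t)]\big|(y)\le C\,(t+R_t(y)).\tag{10}$$
The final bounds in (9) and (10) do not involve $v$ or $w$, and they hold at every $y$.

By (8) and (10), the double sum in (7) has $L^1$ norm at most $C\sqrt n$. For the first sum, use the identity
$$Q_t\Psi(u_t)=\big[P_t\Psi(u_t)-P_{2t}\Psi(u_{2t})\big]-P_{2t}\big[P_t\Psi(u_t)-\Psi(u_{2t})\big].$$
Over $t=t_1,\dots,t_n$, the first bracket telescopes to a function of bounded $L^1$ norm. The remaining terms contribute at most $C\sqrt n$, by (8) and (9). ∎

### B.2 Proof of Theorem 2

Fix $n\ge1$, and let $\gamma$ be $1$, $\sqrt n$ or $n$ in parts 1, 2 and 3 respectively. Let $f$ be admissible. On $U_i$ it equals $f_{\mu_i}$ plus an affine function with bounded coefficients, where $\|\mu_i\|\le C$. All the $\mu_i$ are supported in a fixed compact set $\mathcal P\subset\mathbb P^d$.

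*Step 1: localization.* In Step 2 we assign to each $H_0\in\mathcal P$ a radius $\eta$ that depends only on $H_0$, $K$ and the $U_i$. Finitely many of the chart neighborhoods $\{H_y:|y|<\eta/2\}$ cover $\mathcal P$. Take a smooth partition of unity on $\mathcal P$ subordinate to them, and fix one of its members $\theta$.

In the corresponding chart,
$$g_i:=f_{\theta\mu_i}=F[M_i],\qquad M_i=(1+|y'|^2)^{-1/2}\,\theta\mu_i.$$
Since $\Delta f_{\mu_i-\mu_j}=0$ on $U_i\cap U_j$, Lemma 1 gives
$$\|g_i-g_j\|_{C^k(E)}\le C_{k,E}\quad\text{for every compact }E\subset U_i\cap U_j.\tag{11}$$

*Step 2: merging near one hyperplane.* We construct measures $S,\tilde M_1,\dots,\tilde M_N$ of norm at most $C\gamma$ with two properties.

(a) On $K$ we have $|F[\tilde M_i]-g_i|\le C2^{-n/2}$. In part 1 the difference is zero.

(b) For each $x\in K$ there are an index $i$ and a closed ball $V\subset U_i$ centered at $x$, both independent of $f$ and $n$, such that $\|F[S-\tilde M_i]\|_{C^{d+3}(V)}\le C_x\gamma$.

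For $x\notin\mathcal W$, property (b) is automatic, because the function is affine near $x$ with coefficients $O(\gamma)$.

Suppose first that $K\cap H_0\subset U_j$ for some $j$, as always happens in part 1. Choose $\eta$ so small that $K\cap\mathcal W\subset U_j$. Then $S=M_j$ and $\tilde M_i=M_i$ have both properties.

Otherwise, let $A=\{z:(z,0)\in K\}$. Cover $A$ by finitely many open balls $O_a$ with centers $z_a\in A$, so small that for some $r>0$,
$$\overline{O_a}\times[-r,r]\subset U_i\quad\text{for all }i\in I_a:=\{i:(z_a,0)\in U_i\}.$$
In part 2, the sets $I_a$ intersect pairwise. Choose $i(a)\in I_a$, and choose $\chi_a\in C_c^\infty(O_a)$ with sum one on an open set $O_*\supset A$. Take $\eta$ so small that $K\cap\mathcal W\subset O_*\times\mathbb R$, and $\eta(1+|z|)<r$ on every $\overline{O_a}$.

For fixed $z$, the measure $\frac12\partial_h^2g_i(z,\cdot)$ is the image of $M_i$ under $y\mapsto\ell_y(z)$. Its Fourier transform at $\xi_0$ is $\hat M_i(\xi_0,\xi_0z)$, and for $z\in O_a$ it is supported in $(-r,r)$. Thus (11) and integration by parts in $h$ give, for all $l$,
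$$|\hat M_i(\xi)-\hat M_j(\xi)|\le C_l|\xi|^{-l}\qquad\big(i\in I_a,\ j\in I_b,\ \xi\in\Gamma(O_a\cap O_b)\big).\tag{12}$$
The case $a=b$ gives (5). Let $S$ come from Lemma 5, and put $\tilde M_i=P_{2^{1-n}}M_i$.

The function $y\mapsto\rho(y)|h-\ell_y(z)|$ is Lipschitz on $\mathbb T^d$, uniformly for $(z,h)\in K$. For $t\le1$, the operator $P_t$ changes it by at most $Ct\log(e/t)\le C\sqrt t$. This proves (a).

For (b), let $x=(z,h)\in K\cap\mathcal W$. Choose $a$ with $z\in O:=O_a\cap O_*$, and put $i=i(a)$. Then $x\in U_i$, and we can take $V\subset U_i\cap(O\times\mathbb R)$. By (6) and (12), the Fourier coefficients of $S-\tilde M_i$ decay faster than any power on $\Gamma(O)$, uniformly in $n$. Elsewhere they are $O(\gamma)$. Expanding $F[S-\tilde M_i]$ in the functions $F_\xi$ and using the two bounds of Lemma 2 proves (b).

*Step 3: assembly.* The interiors of finitely many balls $V_l$ from (b) cover $K$. Let $i_l$ be their indices. Choose smooth $\zeta_l$ supported in these interiors with sum one near $K$, and set $g^\theta=\sum_l\zeta_lg_{i_l}$. On $K$,
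$$g^\theta=F[S]-\sum_l\zeta_lF[S-\tilde M_{i_l}]+\sum_l\zeta_l\big(g_{i_l}-F[\tilde M_{i_l}]\big).$$
The first two terms have Barron norm at most $C\gamma$, using (b) and (1). The third is at most $C2^{-n/2}$ in absolute value by (a), and it vanishes in part 1.

Near a point of $K\cap U_i$, the function $f-\sum_\theta g^\theta$ equals a bounded affine function plus $\sum_\theta(f_{\theta\mu_i}-g^\theta)$. Each summand has the form $\sum_l\zeta_l(g_i-g_{i_l})$, so its derivatives are bounded by (11). By compactness and (1),
$$\Big\|f-\sum_\theta g^\theta\Big\|_{\mathcal B(K)}\le C.$$
Hence $f$ is within $C2^{-n/2}$ on $K$ of a function of norm at most $C\gamma$, with no error in part 1. Taking $n\asymp\log(1/\varepsilon)$ finishes the proof. ∎

## C Proofs of Section 5

### C.1 From trigonometric polynomials to networks

Fix a chart around a hyperplane that meets $\operatorname{int}K$, and put
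$$A=\{z:(z,0)\in K\},\qquad A_i=\{z:(z,0)\in K_i\}.$$
By convexity, $(\operatorname{int}A)\times\{0\}\subset\operatorname{int}K$.

**Lemma 6.** *Fix open sets $O_i\supset A_i$ and a compact set $A'\subset\operatorname{int}A$. There are $\delta_0,c,C>0$ with the following property. Let $B\ge2$ be an integer. Let $S,T,M_1,\dots,M_N$ be real trigonometric polynomials on $\mathbb T^d$, each with degree at most $B$ and with absolute values of coefficients summing to at most $B$. Assume that*

- *$\int S=0$, and $\hat S=\hat M_i$ on $\Gamma(O_i)$ for each $i$;*
- *$\|T\|_\infty\le1$, and the spectrum of $T$ lies in $\Gamma(A')$.*

*Then for $\delta\le\delta_0$ and $\varepsilon\le B^{-3d-5}$, with the error measured in any $L^p(K)$, $1\le p\le\infty$,*
$$\operatorname{Cost}(\varepsilon)\ge\frac{c\int ST-C}{1+\max_i\|M_i\|_1}.$$

*Proof.* Let $E_i$ be the closed $2\delta_0$-neighborhood of $K_i$. By compactness, we can choose $\delta_0$ and then $\eta$ so small that $E_i\cap\mathcal W\subset O_i\times\mathbb R$ for all $i$, and Lemma 3 applies.

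Let $f=F[S(B^2\,\cdot)]$. Then
$$f=F[M_i(B^2\,\cdot)]-\hat M_i(0)F_0+\sum_{0\ne\xi\notin\Gamma(O_i)}(\hat S-\hat M_i)(\xi)\,F_{B^2\xi}.$$
The first two terms have Barron norm at most $C\|M_i\|_1$. By Lemma 2 and (1), the sum has norm at most $C/B$ on $U_i$. Thus $f/a$ is admissible for $a=C(1+\max_i\|M_i\|_1)$, and $a\le CB$.

Let $\varphi=\sum_\xi\hat T(\xi)\varphi_{B^2\xi}$. Lemma 3 gives
$$\|\mathcal R\varphi-\rho\,T(B^2\,\cdot)\|_\infty\le C/B,\qquad\|\partial_h^2\varphi\|_\infty\le CB^{3d+4}.$$
By (4) and $\|S\|_\infty\le B$,
$$\int f\,\partial_h^2\varphi=2\int\rho(y)^2(ST)(B^2y)\,dy+O(1)=2\Big(\int\rho^2\Big)\Big(\int ST\Big)+O(1).$$
For the last equality, the coefficients of $ST$ have absolute sum at most $B^2$, while $|\widehat{\rho^2}(B^2\xi)|\le CB^{-2}$ for $\xi\ne0$.

Suppose that $\|g-f/a\|_{L^p(K)}\le\varepsilon$. Then $|\int(ag-f)\,\partial_h^2\varphi|\le Ca\varepsilon B^{3d+4}\le C$. Since $\|\mathcal R\varphi\|_\infty\le C$, the inequality in (4) gives $a\|g\|_{\mathcal B(K)}\ge c\int ST-C$. ∎

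### C.2 Proof of Theorem 3, part 1

*Step 1: a grid.* The cover is not of type I, so there are points $p_i\in K\setminus K_i$, $1\le i\le N$, on a common hyperplane. Contract them slightly toward an interior point of $K$. They remain on a common hyperplane, they now lie in $\operatorname{int}K$, and still $p_i\notin K_i$. We use the chart of this hyperplane. Each set $\operatorname{int}A\setminus A_i$ is then open and nonempty.

Choose an integer $m$ so large that every translate of $m^{-1}\mathbb Z^{d-1}$ meets all these sets. Since $\partial A$ has measure zero, we can choose the origin so that $m^{-1}\mathbb Z^{d-1}$ misses $\partial A$. Let
$$\Lambda=\{k\in\mathbb Z^{d-1}:k/m\in A\},$$
and pick $k_i\in\Lambda$ with $k_i/m\notin A_i$. The $A_i$ cover $A$, so $|\Lambda|\ge2$.

Let $A'\subset\operatorname{int}A$ be a compact neighborhood of $\Lambda/m$. Let $O_i$ be a bounded open neighborhood of $A_i$ at positive distance from $m^{-1}\mathbb Z^{d-1}\setminus A_i$.

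*Step 2: one scale.* Choose a set $Z\subset\mathbb T^{d-1}$ of $|\Lambda|-1$ points such that all the square matrices
$$V_i=(e^{\mathrm ik\cdot s})_{s\in Z,\ k\in\Lambda\setminus\{k_i\}}$$
are invertible. Almost every choice works, because each determinant is a nonzero trigonometric polynomial in the points. By counting dimensions, there is a complex trigonometric polynomial $\psi\neq0$ with spectrum in $\Lambda$ that vanishes on $Z$. Normalize it so that $|\psi|\le1/2$.

Let $n$ be large, and let $\mathcal F$ be the product Fejér kernel of order $n^4$ on $\mathbb T^{d-1}$. Since $|\psi|$ is Lipschitz,
$$\big\|\mathcal F*|\psi|-|\psi|\big\|_\infty\le Cn^{-4}\log n\le\frac1{4n}.$$
Define the trigonometric polynomials
$$\nu=\frac1{|Z|}\sum_{s\in Z}\mathcal F(\cdot-s),\qquad\beta=1-\frac1{4n}-\mathcal F*|\psi|.$$
As $\psi$ vanishes on $Z$, we have $\int|\psi|\nu\le1/(4n)$. It follows that
$$\nu\ge0,\qquad\int\nu=1,\qquad0\le\beta\le1-|\psi|,\qquad\int\beta\nu\ge1-\frac1n.\tag{13}$$

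As $n\to\infty$, the matrix $(\hat\nu(k-k'))_{k,k'\in\Lambda\setminus\{k_i\}}$ tends to the invertible matrix $V_i^*V_i/|Z|$. For large $n$ there is therefore a polynomial $q_i$ with spectrum in $\Lambda\setminus\{k_i\}$ such that
$$\|q_i\|_\infty\le C,\qquad\widehat{q_i\nu}(k)=\hat\psi(k)\quad\text{for }k\in\Lambda\setminus\{k_i\}.\tag{14}$$

*Step 3: $n$ scales.* Let $\lambda=n^5$. For a function $g$ on $\mathbb T^{d-1}$, write $g^{(j)}(y)=g(\lambda^jy')$. If the frequencies of $g_1,\dots,g_n$ have coordinates at most $2n^4$ in absolute value, then
$$\int\prod_jg_j^{(j)}=\prod_j\int g_j.\tag{15}$$
Indeed, in a vanishing combination of such frequencies with coefficients $\lambda^j$, the first nonzero frequency would be divisible by $\lambda>2n^4$.

Put $e_j(y)=e^{\mathrm im\lambda^jy_0}$ and $W_j=\prod_{l=1}^j\nu^{(l)}$, with $W_0=1$. Define
$$S=\sum_{j=1}^nW_{j-1}\operatorname{Re}\big(e_j\psi^{(j)}\big),\qquad M_i=W_n\sum_{j=1}^n\operatorname{Re}\big(e_jq_i^{(j)}\big),$$
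$$T=\sum_{j=1}^n\Big(\prod_{l<j}\beta^{(l)}\Big)\operatorname{Re}\big(e_j\psi^{(j)}\big).$$
The damping products in $T$ are a device also used by Bourgain and Brezis (2003). By (13) and telescoping,
$$|T|\le\sum_j(1-\beta^{(j)})\prod_{l<j}\beta^{(l)}\le1.$$

For fixed $y'$, the summands in each of the three sums are orthogonal in $y_0$. Integrating in $y_0$ first and using (13)–(15), we find
$$\|M_i\|_1\le C\sqrt n\int W_n=C\sqrt n,\qquad\int ST=\frac12\|\psi\|_2^2\sum_{j=1}^n\Big(\int\beta\nu\Big)^{j-1}\ge cn.\tag{16}$$
Integrating in $y_0$ also gives $\int S=0$.

*Step 4: spectra.* A product of factors $\nu^{(l)}$ or $\beta^{(l)}$ over $l<j$ has degree $O(n^4\lambda^{j-1})=O(\lambda^j/n)$. So every frequency of $T$ satisfies $\xi'/\xi_0=k/m+O(1/n)$ for some $k\in\Lambda$. For large $n$ it lies in $\Gamma(A')$.

Next, write
$$M_i-S=\sum_jW_{j-1}\operatorname{Re}\big(e_j(q_i\nu-\psi)^{(j)}\big)+\sum_{j<l}W_{l-1}(\nu^{(l)}-1)\operatorname{Re}\big(e_jq_i^{(j)}\big).$$
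By (14), the frequencies in the first sum satisfy $\xi'/\xi_0=k/m+O(1/n)$, with $k=k_i$ or $k\notin\Lambda$. In both cases $k/m\notin A_i$.

In the second sum, $|\xi'|\ge\lambda^l/2$ and $|\xi_0|\le m\lambda^{l-1}$, so $|\xi'/\xi_0|\ge\lambda/(2m)$. By the choice of $O_i$, neither sum has a frequency in $\Gamma(O_i)$ when $n$ is large.

*Step 5: conclusion.* The polynomials $S,T,M_i$ have degree at most $\lambda^{n+1}$ and $L^1$ norm at most $Cn$. The $L^1$ norm bounds each coefficient, so Lemma 6 applies with $B\le e^{Cn\log n}$. By (16), $\operatorname{Cost}(\varepsilon)\ge c\sqrt n$ whenever $n$ is large and $\varepsilon\le e^{-Cn\log n}$. Taking $n$ to be a small multiple of $L/\log L$ proves the claim. ∎

### C.3 Proof of Theorem 3, part 2

*Step 1: geometry.* Let $p_1,p_2\in K$ lie in no common patch. The patches are closed, so this persists under small perturbations. We may therefore assume that both points are interior. Take a chart whose base hyperplane contains them, and perturb them within it to have rational coordinates. We regard them as points of $\operatorname{int}A$.

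Let $A'\subset\operatorname{int}A$ be a compact neighborhood of $\{p_1,p_2\}$. Choose open sets $O_i\supset A_i$ whose closures contain no point of $\{p_1,p_2\}\setminus A_i$.

*Step 2: the polynomials.* Let $m$ be a common denominator of the coordinates. Set $k_j=m(1,p_1)$ for odd $j$ and $k_j=m(1,p_2)$ for even $j$, and let $\kappa=\max_j|k_j|$. Fix a large integer $\lambda$ and a small $\beta\in(0,1/20]$, both independent of the even integer $n$.

With $x_j=\lambda^jk_j\cdot y$, $W_0=1$ and $T_0=0$, define
$$W_j=W_{j-1}(1+\cos x_j),\qquad T_j=T_{j-1}+(1-T_{j-1}^2)\,b_j\cos x_j,$$
where $b_j=\beta\big((-1)^j-T_{j-1}\big)$. Write $dW_j$ and $dT_j$ for the increments.

By induction $|T_j|<1$, because $|dT_j|\le4\beta(1-|T_{j-1}|)$. Also by induction, $W_j$ and $T_j$ have degree at most $2\kappa\lambda^j$ once $\lambda\ge6$. Hence the spectra of $dW_j$ and $dT_j$ lie within distance $6\kappa\lambda^{j-1}$ of $\pm\lambda^jk_j$. For large $\lambda$, these regions omit $0$ and are disjoint for different $j$. On them, $\xi'/\xi_0$ is within $O(1/\lambda)$ of $p_1$ for odd $j$, and of $p_2$ for even $j$.

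Set
$$S=\sum_{j\le n,\ j\text{ even}}dW_j,\qquad T=T_n,\qquad M_i=\begin{cases}W_n&\text{if }p_1\notin A_i,\\0&\text{otherwise.}\end{cases}$$
In the first case, $M_i-S=1+\sum_{j\text{ odd}}dW_j$. In the second case, $p_2\notin A_i$. So the spectral hypotheses of Lemma 6 hold for large $\lambda$. Since $W_n\ge0$ and $\int W_n=1$, we have $\|M_i\|_1\le1$.

*Step 3: the correlation.* Write $\mathbb Eg=\int gW_n$. For large $\lambda$ and any polynomial $q$ of degree at most $6\kappa\lambda^{j-1}$, comparing spectra gives
$$\mathbb E[q\cos x_j]=\int qW_{j-1}(\cos x_j+\cos^2x_j)=\frac12\int qW_{j-1}=\frac12\mathbb Eq.\tag{17}$$

The recursion for $T_j$ gives, pointwise and with an absolute implied constant,
$$\log\frac{1-T_j^2}{1-T_{j-1}^2}=\log\big(1-2T_{j-1}b_j\cos x_j-(1-T_{j-1}^2)b_j^2\cos^2x_j\big)=-2T_{j-1}b_j\cos x_j+O(\beta^2).$$
The left sides sum to $\log(1-T_n^2)\le0$. Take expectations, apply (17), and divide by $\beta$:
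$$\sum_{j=1}^n\mathbb ET_{j-1}^2\le\sum_{j=1}^n(-1)^j\,\mathbb ET_{j-1}+C\beta n\le C'\beta n.$$
The last step pairs consecutive terms and uses $|dT_j|\le2\beta$. By Cauchy–Schwarz, $\sum_j\mathbb E|T_{j-1}|\le\sqrt{C'\beta}\,n$, where $C'$ is absolute.

Disjointness of the spectra gives $\int T\cdot dW_j=\int dT_j\cdot dW_j=\mathbb E[dT_j]$. Using (17) again,
$$\int ST=\frac\beta2\sum_{j\text{ even}}\mathbb E\big[(1-T_{j-1}^2)(1-T_{j-1})\big]\ge\frac\beta2\sum_{j\text{ even}}\big(1-2\,\mathbb E|T_{j-1}|\big)\ge\frac{\beta n}8,$$
provided $\beta$ is small enough.

*Step 4: conclusion.* All the polynomials have degree at most $2\kappa\lambda^n$ and $L^1$ norm at most $n$. Lemma 6 therefore applies with $B\le e^{Cn}$. It gives $\operatorname{Cost}(\varepsilon)\ge cn$ whenever $n$ is large and $\varepsilon\le e^{-Cn}$. Taking $n$ to be a small multiple of $L$ completes the proof. ∎
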